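# The Minimax Sharpe-Ratio Regret Against All Symmetric Portfolio Policies, with Known Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

How much Sharpe ratio must we give up because we do not know how expected returns are spread across the market? Chakrabarti (2021) measured this by a multiplicative regret that accounts for the sample size, with the best combination of two portfolios as the benchmark. We use a much stronger benchmark. We split the market into the minimum-variance portfolio and uncorrelated long-short factors. The benchmark is the best policy that ignores the factors' labels and signs, chosen with knowledge of the true means. We assume a known covariance and a positive expected return on the minimum-variance portfolio, and we score policies by their average out-of-sample Sharpe ratio. For $p$ assets with Gaussian returns, we prove that the minimax regret is $(1+o(1))(\log p/4\pi)^{1/4}$ as $p\to\infty$, for every sample size. A parameter-free algorithm attains it, with no sparsity or tail condition on the means. In contrast, rotation-equivariant combination portfolios have regret of order at least $\sqrt{p/\log p}$. For symmetric unimodal noise, including multivariate $t$ returns, a fixed rank-weighted portfolio has regret at most $\sqrt{2+\frac14\log p}$ for every $p$, against symmetric policies based on the sample mean.

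**Keywords:** Finance, Robust optimization, Sharpe ratio, Minimax regret, Compound decisions

## 1. Introduction

Sample means of asset returns are noisy, so every practical portfolio method filters them. Combination portfolios mix the minimum-variance portfolio with an estimated optimal portfolio (Kan & Zhou, 2007; DeMiguel et al., 2013). This works well when expected returns are spread evenly over many directions. Other methods keep only the strategies with the strongest track records (Chen & Dim, 2025). This works well when good strategies are rare. Limited training data may not tell us which case we are in.

Chakrabarti (2021) proposed a useful way to frame such choices. The regret of a portfolio is the factor by which its Sharpe ratio falls short of an ideally tuned competitor with the same training data. His AlphaRob algorithm minimizes the worst-case regret, and he used the same notion to explain the success of the minimum-variance portfolio. But his competitor can tune only one combination weight. A small regret leaves open whether some other use of the same data would do far better. This leads to two questions:

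*Can one policy compete with every symmetric way of using noisy mean returns?*

*What is the smallest regret that such a policy can have?*

Existing results do not answer these questions. Work on portfolio shrinkage optimizes within linear or spectral families (Bodnar et al., 2023; Kelly et al., 2023). Almgren & Chriss (2006) build portfolios from a ranking, but they take the ranking of expected returns as given. Chen & Dim (2025) give conditions under which sorting on past performance selects the same strategies as a Bayesian. This does not say how to weight those strategies when the prior is unknown.

The closest statistical work is on compound decisions (Robbins, 1951). There, one competes with an oracle who knows the means up to a permutation (Greenshtein & Ritov, 2009; Weinstein, 2021). The best guarantees that we know of bound the excess squared error by an additive term, under tail conditions on the means (Jiang & Zhang, 2009; Liang & Han, 2025). An additive bound gives no control of a ratio of Sharpe ratios once the oracle's advantage is smaller than the additive term. Donoho & Jin (2008) study a similar ratio in classification, but for threshold rules under a model of rare and weak signals. We know of no earlier sharp multiplicative guarantee that covers all mean vectors.

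### 1.1. Our Approach

We write each portfolio as the minimum-variance portfolio plus positions in fixed, uncorrelated, zero-cost factors. A policy is symmetric if it does not depend on how the factors are numbered, or on which leg of a factor is called long. Our benchmark is the best symmetric policy for the true means.

The benchmark can be very complicated, but it always orders its positions as the sample means are ordered. From this we get a fixed set of rank weights with regret at most $\sqrt{2+\frac14\log p}$ under symmetric unimodal noise. With 500 assets, these weights earn at least 53% of the benchmark's Sharpe ratio, for every sample size.

Our main result is that, for Gaussian returns, the minimax regret is asymptotically $(\log p/4\pi)^{1/4}$. Our algorithm, RankRob, attains this value. When the signal is strong, RankRob learns the benchmark. When it is weak, RankRob gives about the same risk budget to each unit-width band of $t$-statistics. The main technical step is a multiplicative bound on the permutation oracle that needs no bound on the means.

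Like Chakrabarti (2021), we take the covariance as known. The paper is theoretical, and we report no experiments.

Section 2 states the problem, and Section 3 analyzes the benchmark. Section 4 gives the policies and the lower bounds, and Section 5 concludes. All proofs are in the e-companion at the end.

## 2. Formal setup

We observe $n$ independent and identically distributed return vectors for $p\ge3$ assets. Their mean $\mu$ is unknown, and their covariance $\Sigma\succ0$ is known. Let $\hat\mu$ be the sample mean and $d=p-1$.

Let $v_0$ be the minimum-variance portfolio, scaled to unit variance. Fix any zero-cost portfolios $v_1,\dots,v_d$ that are uncorrelated and have unit variance. We call them factors. They are uncorrelated with $v_0$, since $\Sigma v_0\propto\mathbf 1$. Define

$$\theta_i=\sqrt n\,v_i^T\mu,\qquad X_i=\sqrt n\,v_i^T\hat\mu,\qquad Z=X-\theta .$$

So $X_i$ is the $t$-statistic of $v_i$. We assume throughout that $\theta_0>0$, which is the usual condition $\mathbf 1^T\Sigma^{-1}\mu>0$. The other coordinates of $\theta$ are unrestricted.

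Every fully invested portfolio is a positive multiple of $\sum_iu_iv_i$ for a unit vector $u$ with $u_0>0$. Its Sharpe ratio is $\theta^Tu/\sqrt n$. A *policy* is a possibly randomized map from $X$ to such a vector. We allow $u_0=0$ as a limiting case, though the policies we propose have $u_0>0$. For Gaussian returns, $Z\sim N(0,I)$ and $X$ is sufficient, so our definition covers every use of the training data.

The *gain* of a policy is

$$G(u,\theta)=E_\theta[\theta^Tu(X)].$$

This is $\sqrt n$ times its average out-of-sample Sharpe ratio.

Let $\mathcal G$ be the group of permutations and sign changes of coordinates $1,\dots,d$. A policy is *symmetric* if $u(gx)$ has the same law as $gu(x)$ for all $g\in\mathcal G$ and all $x$. Examples include combination portfolios, thresholding, top-$k$ sorts, and Bayes policies for any exchangeable, sign-symmetric prior on the factor means. Define

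$$V(\theta)=\sup_{u\text{ symmetric}}G(u,\theta),\qquad \mathrm{Regret}(u)=\sup_\theta\frac{V(\theta)}{G(u,\theta)} .$$

The regret is infinite if the gain is ever nonpositive. The benchmark may use a different policy for each $\theta$, but it faces the same noise as we do. So the regret accounts for the sample size.

**Remark 1.** Chakrabarti (2021) pools the variance over training and test samples in his definition of the expected Sharpe ratio. Suppose all portfolios are scaled to unit volatility, and let $s=\theta^Tu/\sqrt n$. Then the pooled ratio is $Es/\sqrt{1+\mathrm{Var}\,s}$. This is within a factor $\sqrt{1+\mu^T\Sigma^{-1}\mu}$ of our criterion. We make no claim about the pooled ratio when volatility varies with the training data.

Some of our results need only the following condition.

**Assumption A.** The noise $Z$ has a $\mathcal G$-invariant density $q$ that does not depend on $\theta$. For each reflection in $\mathcal G$, with unit normal $\alpha$, and each $x\perp\alpha$, the value $q(x+s\alpha)$ is nonincreasing in $|s|$.

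This holds for Gaussian returns and their scale mixtures, such as the multivariate $t$. It also holds if the centered returns of $v_0,\dots,v_d$ are independent with a common even log-concave density.

**Notation.** For $i\ge1$, let $Y_i=|X_i|$, and let $R_i$ be the rank of $Y_i$, with rank one for the largest. Ties have probability zero. Let $e_0=(1,0,\dots,0)$ and $T=\sqrt{2\log d}$. Define the cone

$$\mathcal C(x)=\{u:\ u_0\ge0,\ \ u_ix_i\ge0,\ \ |u_i|\ge|u_k|\text{ whenever }|x_i|>|x_k|\quad(i,k\ge1)\},$$

and let $\Pi_{\mathcal C(x)}$ be the Euclidean projection onto it. The letters $c$ and $C$ denote positive absolute constants. Every $o(1)$ is as $p\to\infty$, uniformly in $n$, $\mu$, and $\Sigma$.

## 3. Analysis of the Benchmark

We first identify the benchmark. Draw $g$ uniformly from $\mathcal G$, let $X=g\theta+Z$, and define $m=E[g\theta\mid X]$. Expectations involving $m$ refer to this model.

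**Theorem 1.** *Under Assumption A, every symmetric policy has $G(u,\theta)=E[m^Tu]$. Hence $V(\theta)=E\|m\|$, attained by $u=m/\|m\|$. Further, $m\in\mathcal C(X)$ almost surely.*

The first part is the standard description of a permutation oracle (Greenshtein & Ritov, 2009; Weinstein, 2021). The second is a reflection argument in the style of Eaton & Perlman (1977). It says that the benchmark takes its signs and its ordering from the data. Its knowledge of $\theta$ only sets the size of each position.

The sizes matter a great deal. Call a policy *rotation-equivariant* if it is symmetric under all orthogonal transformations of coordinates $1,\dots,d$. This includes every combination portfolio whose weight is computed from rotation-invariant statistics, such as AlphaRob with known $\Sigma$.

**Theorem 2.** *Suppose returns are Gaussian, and let $b^2=\sum_{i\ge1}\theta_i^2$. Every rotation-equivariant policy satisfies*

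$$G(u,\theta)\le\theta_0+\frac{b^2\sqrt{d+b^2}}{d-1},\qquad\text{and}\qquad \mathrm{Regret}(u)\ge c\sqrt{p/\log p}.$$

For example, take $\theta=(1,3T,0,\dots,0)$. No rotation-equivariant policy improves on the minimum-variance portfolio by more than a factor $1+o(1)$. Yet buying the top-ranked factor improves on it by a factor of about $3T$. So the minimum-variance portfolio can be nearly optimal among combinations while being far from optimal.

## 4. Robust Optimization

We now look for the policy with the smallest regret. Section 4.1 gives a simple policy with a finite-sample guarantee. Section 4.2 solves the Gaussian problem to first order.

### 4.1. A fixed set of rank weights

Let $\delta_k=\sqrt k-\sqrt{k-1}$. The *square-root policy* is the unit vector proportional to

$$\big(1,\ \mathrm{sgn}(X_1)\delta_{R_1},\ \dots,\ \mathrm{sgn}(X_d)\delta_{R_d}\big).$$

**Theorem 3.**

*(a) Under Assumption A, the square-root policy has regret at most $\sqrt{2+\frac14\log p}$, for all $n$ and $p$.*

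*(b) If $Z$ has independent Laplace coordinates, every policy has regret at least $(1-o(1))\frac{\sqrt3}{4}\sqrt{\log p}$.*

Part (b) applies, for instance, to Laplace returns with $n=1$. So under Assumption A alone, the bound in part (a) can be improved asymptotically by at most a factor $2/\sqrt3<1.16$.

### 4.2. Algorithm

For Gaussian returns we can do better. Suppose a few factors have $\theta_i=\pm a$, too few to be detected. The benchmark then takes most of its risk in a band of width about one around $Y_i=2a$. The $t$-statistics range from $0$ to about $T$, so there are about $T$ such bands. We cannot tell which one matters. Dividing the variance equally among them costs a factor of order $\sqrt T$.

The $t$-statistic of rank $k$ is near $\sqrt{2\lambda_k}$, where $\lambda_k=\log(ed/k)$. Set $M=\sqrt T$. For real $k\in[1,d]$, define $w(k)>0$ by

$$w(k)^2=\frac1k\left[\frac1{\sqrt{2\lambda_k}}+\frac M{\lambda_k}+\frac M{\log(ek)}\right].\tag{1}$$

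The first term gives equal variance to each band. The other two protect the ends of the ranking, and use a vanishing share of the variance. Let

$$u^{\rm rk}=\frac1W\big(\sqrt M,\ \mathrm{sgn}(X_1)w(R_1),\ \dots,\ \mathrm{sgn}(X_d)w(R_d)\big),$$

where $W$ normalizes the vector.

For strong signals, we estimate the weights instead. We split $X$ into two independent noisy copies (Leiner et al., 2025), and regress one on the other, as Ignatiadis et al. (2023) do with replicates.

**Algorithm 1: RankRob**

1. Draw $\xi\sim N(0,I_p)$. Set $X'=X+\xi/T^2$ and $X''=X-T^2\xi$.
2. Compute $\hat m=\Pi_{\mathcal C(X')}X''$ by isotonic regression.
3. If $\|\hat m\|\ge T^5$, return $(\hat m+e_0)/\|\hat m+e_0\|$.
4. Otherwise, return $u^{\rm rk}$.

RankRob is symmetric, and takes $O(p\log p)$ time given $X$. We now state our main result.

**Theorem 4.** *Suppose returns are Gaussian with known covariance, and let $\rho_p=\big(\frac{\log p}{4\pi}\big)^{1/4}$. Then, over the mean vectors with $\theta_0>0$,*

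$$\inf_u\ \mathrm{Regret}(u)=(1+o(1))\,\rho_p .$$

*More precisely, the following hold for all large $p$ and all $n$.*

*(a) RankRob has $G(u,\theta)\ge(1-o(1))\,V(\theta)/\rho_p$ for every $\theta$.*

*(b) RankRob also has $G(u,\theta)\ge(1-C/T)\,V(\theta)-2T^5$ for every $\theta$.*

*(c) For every policy $u$, symmetric or not, some $\theta$ has $G(u,\theta)\le(1+o(1))\,V(\theta)/\rho_p$. This $\theta$ can be chosen with $\theta_0=1$ and $V(\theta)\ge c\sqrt{\log p}/(\log\log p)^2$.*

Part (a) has no additive error, so it applies however weak the signal is. By part (b), RankRob loses a vanishing fraction of the benchmark once $V(\theta)\gg(\log p)^{5/2}$. Part (c) shows that the regret does not come only from markets with negligible opportunities. It is unavoidable even where the benchmark beats the minimum-variance portfolio by a diverging factor.

**Remark 2.** Theorem 4 is asymptotic, and the convergence is slow. Indeed, $\rho_p<1$ until $p$ is about $3\times10^5$. We have not optimized the powers of $T$ in Algorithm 1. For markets of ordinary size, Theorem 3(a) is the usable guarantee.

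## 5. Discussion

With a known covariance, one policy can compete with all symmetric uses of noisy means at once. For Gaussian returns, the price is asymptotically $(\log p/4\pi)^{1/4}$. In particular, an investor with no prior loses at most this factor against a Bayesian who holds the correct symmetric prior. This holds even when the data cannot distinguish the factor means from zero.

Several questions remain. The benchmark depends on the choice of factors, and we do not compete with an oracle who also chooses them. We have not treated estimated covariances, short-sale limits, or transaction costs. Finally, Theorem 4 places the value of $V$ above which the benchmark can always be matched between $(\log p)^{1/2-o(1)}$ and $(\log p)^{5/2}$. We do not determine the exponent.

---

# E-companion: Proofs

We use a classical inequality for monotone sequences. If $b_1\ge\dots\ge b_d\ge b_{d+1}=0$, then

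$$\|b\|\le\sum_k(b_k-b_{k+1})\sqrt k=\sum_k\delta_kb_k\le\|\delta\|\,\|b\|,\qquad\|\delta\|^2\le1+\tfrac14\log d.\tag{2}$$

The first step is the triangle inequality. The bound on $\|\delta\|$ holds because $\delta_k^2\le\int_{k-1}^k ds/(4s)$ for $k\ge2$. We write $m_{(k)}$ for the value of $|m_i|$ at the factor of rank $k$.

## EC.1. Theorems 1, 2, and 3(a)

**Proof of Theorem 1.** A symmetric policy has the same gain at every $g\theta$. Averaging over $g$ gives $G=E[m^Tu]\le E\|m\|$. The policy $m/\|m\|$ is symmetric and attains this bound.

Let $r\in\mathcal G$ be a reflection whose unit normal satisfies $\alpha^Tx\ge0$. Pairing $g$ with $rg$ shows that $\alpha^Tm(x)$ is a positive multiple of

$$\sum_g(\alpha^Tg\theta)\,[q(x-g\theta)-q(x-rg\theta)].$$

The two arguments of $q$ differ only along $\alpha$, where their components are $\alpha^Tx\mp\alpha^Tg\theta$. So every term is nonnegative by Assumption A. Applying this to sign changes and signed transpositions gives $m\in\mathcal C(x)$. ∎

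**Proof of Theorem 2.** Repeat the averaging with the orthogonal group. The factor part of the posterior mean has length $b\,E[\omega e^{s\omega}]/E[e^{s\omega}]$. Here $s=b\|X_{1:d}\|$, and $\omega$ has density proportional to $(1-\omega^2)^{(d-3)/2}$ on $[-1,1]$. Integration by parts gives

$$E[\omega e^{s\omega}]=\frac s{d-1}E[(1-\omega^2)e^{s\omega}].$$

So the length is at most $b^2\|X_{1:d}\|/(d-1)$. Taking expectations proves the first bound.

Now take $\theta=(\theta_0,3T,0,\dots,0)$ with $\theta_0\le d^{-1/2}$. The gain is at most $CT^2/\sqrt d$. Holding the top-ranked factor, with its observed sign, gains $(3-o(1))T$. ∎

**Proof of Theorem 3(a).** By Theorem 1 and Eq. 2, the square-root policy satisfies

$$\|m\|\le\theta_0+\sum_k\delta_km_{(k)}=\sqrt{1+\|\delta\|^2}\;m^Tu .$$

Take expectations. ∎

## EC.2. Theorem 4(a) and (b)

Returns are now Gaussian and $p$ is large. By symmetry, we may assume that all $\theta_j\ge0$. Let $\phi$ be the standard normal density, $\varphi=2\phi$, and $Q(y)=\int_y^\infty\varphi$. Define

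$$\ell_j(y)=e^{-\theta_j^2/2}\cosh(\theta_jy),\qquad\Lambda_{ij}=\ell_j(Y_i).$$

In the model of Theorem 1, the likelihood ratio of $Y$ against zero factor means is $\mathrm{per}(\Lambda)/d!$, where per denotes the permanent. Let $\Lambda^{ij}$ be $\Lambda$ without row $i$ and column $j$. Bayes' rule gives

$$|m_i|=\sum_jc_{ij}\,\ell_j'(Y_i),\qquad c_{ij}=\frac{\mathrm{per}(\Lambda^{ij})}{\mathrm{per}(\Lambda)},\qquad\sum_jc_{ij}\ell_j(Y_i)=1.\tag{3}$$

The first lemma lets us discard rare events, even when $V$ is tiny.

**Lemma 1.** *We have $(E\|m\|^2)^{1/2}\le CdV$. If $\|\theta\|\ge1$, then also $\|\theta\|\le CdV$.*

*Proof.* Let $b=\|\theta_{1:d}\|$. Clearly $V\ge\theta_0$. The policy $u_i=\mathrm{sgn}(X_i)/\sqrt d$ for $i\ge1$ shows that

$$V\ge d^{-1/2}\sum_{j\ge1}\theta_j\Pr(|Z_j|<\theta_j)\ge c\,d^{-1/2}\min(b,b^2).$$

Since $\|m\|\le\|\theta\|$, this proves both claims when $\|\theta\|\ge1$. Otherwise, use $\ell_j'(y)\le\theta_j^2y\,\ell_j(y)$ in Eq. 3 to get $|m_i|\le b^2Y_i$. Then $E\|m\|^2\le\theta_0^2+b^4(d+1)\le Cd^2V^2$. ∎

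Let $K=T^{16}$, and define $t$ by $dQ(t)=K$. Then $t\le T$ and $t/T\to1$. Define

$$N(y)=\sum_{j\ge1}1\{Y_j>y\},\qquad A(y)=\sum_{j\ge1}\theta_j\,\mathrm{sgn}(X_j)1\{Y_j>y\}.$$

Let $N_{-j}$ be the count without factor $j$. Bars denote expectations at $\theta$. In particular,

$$\bar A(y)=\sum_j\theta_j\Pr(|Z_j-y|<\theta_j).\tag{4}$$

Call $\theta$ *weak* if $\bar N(t)\le(1+1/T)K$.

**Lemma 2.** *If $\theta$ is not weak, then $V\ge cT^6$.*

*Proof.* We have

$$\bar N(t)-K=\sum_j\int_0^{\theta_j}\tanh(tx)\,[\phi(t-x)+\phi(t+x)]\,dx\le t\bar A(t).$$

Consider the policy that holds equal signed positions in all factors with $Y_j>t$, and holds $e_0$ if there are none. By independence and Jensen's inequality, it gains at least $\bar A(t)/\sqrt{1+\bar N(t)}$. Since $\bar N(t)-K\ge\bar N(t)/(T+1)$, this is at least $c\sqrt K/T^2$. ∎

The next lemma is the core of the upper bound.

**Lemma 3.** *If $\theta$ is weak, then $V\le(1+o(1))\,\rho_p\,G(u^{\rm rk},\theta)$.*

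*Proof.* From Eq. 1, $w(k)$ is nonincreasing and $kw(k)$ is nondecreasing. Comparing sums with integrals gives $W^2\le T+O(M\log T)$. Define

$$U=\sum_kw(k)m_{(k)},\qquad D=EU,\qquad\kappa=(8\pi)^{-1/4}.$$

Then $W\,G(u^{\rm rk},\theta)=\sqrt M\theta_0+D$, and $\kappa\sqrt T=(1+o(1))\rho_p$. So it is enough to show that

$$V\le(1+o(1))(\theta_0+\kappa D).\tag{5}$$

The function $L=d^{-1}\sum_j\ell_j$ is nondecreasing, and $\bar N(y)/(dQ(y))$ is its $\varphi$-average over $(y,\infty)$. Hence

$$L(y)\le\frac{\bar N(y)}{dQ(y)}\le1+\frac1T\qquad\text{for }0\le y\le t.\tag{6}$$

*Step 1: Remove the extreme ranks.* By Eq. 2 and $\delta_k\le k^{-1/2}$, the coordinates of $m$ with rank at most $2K$ have norm at most

$$\sum_{k\le2K}k^{-1/2}m_{(k)}\le\sqrt{\log(2eK)/M}\;U=o(1)\,U.$$

Let $k_0=\lceil d/\sqrt M\rceil$. We have $U\ge k_0w(k_0)m_{(k_0)}\ge\sqrt{k_0M/\lambda_{k_0}}\,m_{(k_0)}$. So the coordinates with rank above $k_0$ have norm at most $\sqrt d\,m_{(k_0)}=o(1)\,U$.

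The event $N(t)>2K$ has probability at most $e^{-cK}$. By Lemma 1 and Cauchy–Schwarz, it contributes $o(V)$ to $E\|m\|$. Therefore, with $J=\{i:Y_i\le t,\ R_i\le k_0\}$,

$$(1-o(1))V\le\theta_0+o(1)D+E\|m_J\|.\tag{7}$$

*Step 2: Bound the remaining ranks.* Suppose $Y_i\ge Y_k$. Then row $i$ of $\Lambda$ dominates row $k$ entrywise. Deleting the larger row leaves the smaller permanent, so $c_{ij}\le c_{kj}$. Thus $c_{ij}\le(d-k_0)^{-1}\sum_kc_{kj}$ for every $i\in J$. By Eq. 3 and the triangle inequality,

$$\|m_J\|\le\frac1{d-k_0}\sum_jF_j\sum_kc_{kj},\qquad\text{where }F_j^2=\sum_i\ell_j'(Y_i)^2\,1\{Y_i\le t\}.$$

Now $\sum_k\mathrm{per}(\Lambda^{kj})$ is the permanent of $\Lambda$ with column $j$ replaced by ones. So $\sum_kc_{kj}$ is exactly the likelihood ratio for changing $\theta_j$ to zero. Let $E^{(j)}$ denote expectation after this change. Then

$$E\Big[F_j\sum_kc_{kj}\Big]=E^{(j)}F_j\le\Big(\int_0^t(\ell_j')^2\,(dL+1)\,\varphi\Big)^{1/2}.$$

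Let $h_j=\ell_j'\sqrt\varphi$, and let $\|\cdot\|_t$ be the norm of $L^2[0,t]$. By Eq. 6,

$$E\|m_J\|\le(1+o(1))\,d^{-1/2}\sum_j\|h_j\|_t.\tag{8}$$

*Step 3: Bound the gain from below.* Computing the gain directly at $\theta$, we get $D=\sum_jD_j$, where

$$D_j=\int_0^\infty\ell_j'(y)\,\varphi(y)\,E\,w(1+N_{-j}(y))\,dy .$$

Fix $y\le t$ and let $\nu=dQ(y)\in[K,d]$. By Eq. 6, the mean and variance of $N_{-j}(y)$ are at most $(1+1/T)\nu$. So $E\max(1+N_{-j}(y),\nu)\le(1+o(1))\nu$. The two monotonicity properties of $w$ give $w(k)\ge w(\nu)\,\nu/\max(k,\nu)$. Jensen's inequality now yields

$$D_j\ge(1-o(1))\,d^{-1/2}\int_0^th_j\,\omega,\qquad\text{where }\omega(y)^2=d\,\varphi(y)\,w(dQ(y))^2.\tag{9}$$

The Gaussian hazard rate satisfies $\max(y,\frac12)\le\varphi(y)/Q(y)\le y+1$. Integrating the upper bound gives $2\lambda_\nu\le(y+2)^2$ and $\log(e\nu)\le\log(eK)+(T+1)(t-y)$. Substituting in Eq. 1,

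$$\omega(y)^2\ge\frac y{y+2}+\frac{cM}{1+y}+\frac{cMy}{\log T+T(t-y)}.\tag{10}$$

*Step 4: Compare term by term.* We claim that, uniformly in $j$,

$$d^{-1/2}\|h_j\|_t\le(1+o(1))\,\kappa D_j.\tag{11}$$

This is trivial if $\theta_j=0$. Otherwise, let $\beta=2\theta_j$ and $s=T^{1/4}$, so that $M/s\to\infty$. The function $h_j$ is a positive multiple of

$$\eta(y)=e^{-(y-\beta)^2/4}\,(1-e^{-\beta y}).$$

There are four cases. In the first three we use Eqs. 9 and 10.

- *Case $s\le\beta\le t-s$.* Here $\|\eta\|_t\le(2\pi)^{1/4}$. Integrating over $|y-\beta|\le s/2$ gives $\int_0^t\eta\omega\ge(1-o(1))\sqrt{4\pi}$. The ratio of these two constants is $\kappa$.

- *Case $\beta<s$.* Here $\|\eta\|_t\le C\min(1,\beta)$. On $[\beta+1,\beta+2]$, we have $\eta\ge c\min(1,\beta)$ and $\omega^2\ge cM/s$. So $\|\eta\|_t=o(1)\int_0^t\eta\omega$.

- *Case $t-s<\beta\le4T$.* Let $y_0=\min(\beta,t)$, $r=1/(1+\beta-y_0)$, and $\zeta=e^{-(\beta-y_0)^2/4}$. Then $r\ge1/(4T)$ and $\|\eta\|_t\le C\zeta\sqrt r$. On $[y_0-r,y_0]$, we have $\eta\ge c\zeta$, $y\ge T/2$, and $t-y\le(s+1)r$. So $\omega^2\ge cM/(sr)$ there. Again $\|\eta\|_t=o(1)\int_0^t\eta\omega$.

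- *Case $\beta>4T$.* Here $\|h_j\|_t\le\ell_j'(t)\le\theta_j$. Directly from its definition, $D_j\ge w(d)\int_0^\infty\ell_j'\varphi\ge\frac12\theta_j\sqrt{M/d}$.

This proves Eq. 11. Together with Eqs. 7 and 8, it gives Eq. 5. ∎

Next, we show that the noise added in Algorithm 1 does little harm. Let $H=\|\Pi_{\mathcal C(X)}\theta\|$ and $H'=\|\Pi_{\mathcal C(X')}\theta\|$. For any closed convex cone $\mathcal C$,

$$\|\Pi_{\mathcal C}x\|=\max_{u\in\mathcal C,\ \|u\|\le1}x^Tu,\qquad\|\Pi_{\mathcal C}x\|^2=\max_{f\in\mathcal C}\,(2x^Tf-\|f\|^2).\tag{12}$$

**Lemma 4.** *For every $\theta$, with probability at least $1-d^{-6}$, we have $H\le(1+C/T)H'+CT^4$.*

*Proof.* Let $B=5T$. Except with probability $d^{-10}$, all coordinates of $X-\theta$ and $X'-\theta$ are at most $B$ in absolute value. We work on this event.

The factor coordinates of $\Pi_{\mathcal C(X)}\theta$ have the form $f_i=\psi(X_i)$, with $\psi$ odd and nondecreasing. Isotonic regression is a contraction in the maximum norm, and the projection fixes the factor coordinates of $X$. So $|f_i-X_i|\le B$. Extend $\psi$ by linear interpolation, with slope one beyond the data. Then $|\psi(x)-x|\le B$ for all $x$.

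Put $f_i'=\psi(X_i')$. By Eq. 12,

$$H^2-H'^2\le\sum_{i\ge1}\big[(2\theta_if_i-f_i^2)-(2\theta_if_i'-f_i'^2)\big].\tag{13}$$

Also, $\sum_{i\ge1}\theta_if_i=\sum_{i\ge1}f_i^2\le H^2$.

If $\theta_i>T^2$, then $f_i\ge T^2/2$. The corresponding term in Eq. 13 is at most $(f_i'-\theta_i)^2\le4B^2\le Cf_i^2/T^2$. These terms total at most $CH^2/T^2$.

Let $S$ be the set of remaining factors, and note that $\sum_S\theta_if_i\le H^2$. For the rest of this proof, restrict the sums $N$ and $A$ to $S$. Let $N'$ and $A'$ be their versions for $X'$. All four vanish beyond $y_1=T^2+B$, and $\psi(y_1)\le2T^2$. The terms from $S$ in Eq. 13 sum to

$$2\int_0^{y_1}\big[(A-A')+\psi\,(N'-N)\big]\,d\psi.\tag{14}$$

Except with probability $d^{-7}$, we have for all $y\ge0$

$$|N-\bar N|+T^{-2}|A-\bar A|\le CT(\sqrt{\bar N}+T),$$

and the same with primes. To see this, apply Bernstein's inequality at the at most $d+1$ points of $[0,\infty]$ where $\bar N$ is an integer. Each gap between these points contains one observation in expectation. So, with the required probability, every gap contains at most $CT^2$ observations. This extends the bound to all $y$.

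The coordinates of $X'$ have variance $\sigma^2=1+T^{-4}$. The $N(0,\sigma^2)$ density is at least $\phi/\sigma$ everywhere, and at most $(1+C/T^2)\phi$ on $[-B,B]$. Using Eq. 4, we get $\bar A'\ge\bar A/\sigma$ and $\bar N'\le(1+C/T^2)\bar N+1$. The deviation bound also gives $\sqrt{\bar N}\le C(\sqrt N+T)$. Hence

$$A'\ge A/\sigma-CT^3(\sqrt N+T),\qquad N'\le(1+C/T^2)N+CT(\sqrt N+T).$$

Over $[0,y_1]$, we have $\int A\,d\psi\le H^2$ and $2\int\psi N\,d\psi\le H^2$. By Eq. 2, $\int\sqrt N\,d\psi\le\|\delta\|H\le CTH$. Substituting in Eq. 14 gives

$$H^2-H'^2\le C\,(H^2/T^2+T^4H+T^6).$$

Solving this quadratic inequality proves the lemma. ∎

**Proof of Theorem 4(a) and (b).** Let $u$ be RankRob's output, and let $\mathcal S$ be the event $\|\hat m\|\ge T^5$.

The noise $Z''=X''-\theta$ is independent of $X'$, and its coordinates have variance $1+T^4$. Order and sign its factor coordinates according to $X'$. Except with probability $d^{-7}$, we have $|Z_0''|\le CT^3$, and the $k$th partial sum is at most $CT^3\sqrt k$ in absolute value for every $k$. Summation by parts and Eq. 2 then give $|f^TZ''|\le CT^4\|f\|$ for all $f\in\mathcal C(X')$. By Eq. 12 and $\hat m^TX''=\|\hat m\|^2$,

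$$\big|\|\hat m\|-H'\big|\le CT^4,\qquad\theta^T\hat m\ge\|\hat m\|^2-CT^4\|\hat m\|.\tag{15}$$

Combine this with Lemma 4. Outside an event of probability $d^{-5}$,

$$\theta^Tu\ge(1-C/T)H\ \text{ on }\mathcal S,\qquad H\le2T^5\ \text{ on }\mathcal S^c.\tag{16}$$

We need two more facts. First, $m/\|m\|$ and $u^{\rm rk}$ lie in $\mathcal C(X)$, so $V\le E_\theta H$ and $\theta^Tu^{\rm rk}\le H$. Second, $\Pr(\mathcal S\mid X)$ is $\mathcal G$-invariant. So averaging over $\mathcal G$ gives

$$E_\theta[\theta^Tu^{\rm rk}1_{\mathcal S^c}]=E[m^Tu^{\rm rk}1_{\mathcal S^c}]\ge0.$$

Suppose $\|\theta\|\ge1$. Since $H$ and $|\theta^Tu|$ are at most $\|\theta\|$, Lemma 1 shows that the exceptional event costs at most $CV/d$. Then Eq. 16 and the two facts give part (b), and also

$$G(u,\theta)\ge(1-C/T)\,G(u^{\rm rk},\theta)-CV/d.\tag{17}$$

Suppose instead that $\|\theta\|<1$. Part (b) is then trivial. Since $H'<1$, Eq. 15 gives $\Pr(\mathcal S)\le d^{-5}$. By Theorem 1, Lemma 1, and Cauchy–Schwarz,

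$$|G(u,\theta)-G(u^{\rm rk},\theta)|\le2E[\|m\|1_{\mathcal S}]\le CV/d .$$

So Eq. 17 holds in this case too.

If $\theta$ is weak, part (a) follows from Eq. 17 and Lemma 3. If not, Lemma 2 and part (b) give $G(u,\theta)\ge(1-C/T)V$, which is stronger. ∎

## EC.3. Theorems 3(b) and 4(c)

Both lower bounds follow from one lemma. Suppose the coordinates of $Z$ are independent, with a common positive, even, unimodal density, which we now denote by $q$. Fix $\theta_0$. Let $E_0$ denote expectation when all factor means are zero. For $a>0$ and $y\ge0$, define

$$f_a(x)=a\,\frac{q(x-a)-q(x+a)}{2q(x)},\qquad\gamma_a^2=E_0f_a(X_1)^2,\qquad\chi_a(y)=\frac{f_a(y)\sqrt{2q(y)}}{\gamma_a}.$$

Then $\chi_a$ is a nonnegative unit vector in $L^2[0,\infty)$.

Consider the prior that gives $k_a$ randomly chosen factors the mean $\pm a$, with random signs, and gives the others mean zero. The benchmark has the same value $V_a$ throughout its support. Given that factor $i$ is chosen, let $L_{a,i}$ be the likelihood ratio of the other $d-1$ factors against zero means. Under $E_0$, it is independent of $X_i$. Put $s_a=k_a\gamma_a/\sqrt d$.

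**Lemma 5.** *Let $I$ be an interval, which may depend on $d$, and let $\bar\chi=|I|^{-1}\int_I\chi_a\,da$. Suppose that, uniformly over $a\in I$:*

*(i) $E_0(L_{a,1}-1)^2\to0$;*

*(ii) for some $y_*\le\infty$, we have $\int_{y_*}^\infty\chi_a^2\to0$ and $\sup_{y<y_*}\chi_a(y)^2/q(y)=o(d)$.*

*Then $V_a\ge(1-o(1))s_a$. Further, for every policy there are $a\in I$ and $\theta$ in the support of the corresponding prior with*

$$G(u,\theta)\le\theta_0+(1+o(1))\,\|\bar\chi\|_2\,s_a.$$

*Proof.* The gain of a policy, averaged over the prior, is

$$\bar G_a=\theta_0\,Eu_0+\frac{s_a}{\sqrt d}\sum_{i\ge1}E_0\Big[\frac{f_a(X_i)}{\gamma_a}L_{a,i}\,u_i\Big].\tag{18}$$

For the first claim, take $u_0=0$ and $u_i\propto f_a(X_i)$. By (i) and Cauchy–Schwarz, replacing $L_{a,i}$ by one changes Eq. 18 by $o(s_a)$. What remains is

$$s_a\,E_0\Big(d^{-1}\sum_if_a(X_i)^2/\gamma_a^2\Big)^{1/2}.$$

Drop the terms with $Y_i\ge y_*$. By (ii), the remaining average has mean $1-o(1)$ and variance $o(1)$. This proves the first claim.

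For the second claim, take any policy and average Eq. 18 over $a$. Since $\|u\|=1$, Cauchy–Schwarz gives

$$\frac1{|I|}\int_I\frac{\bar G_a-\theta_0}{s_a}\,da\le\Big(E_0\Big[\frac1{|I|}\int_I\frac{f_a(X_1)}{\gamma_a}L_{a,1}\,da\Big]^2\Big)^{1/2}.$$

Apply Minkowski's inequality conditionally on $X_1$, and use $E_0L_{a,1}^2=1+o(1)$. The right side is then at most $(1+o(1))\|\bar\chi\|_2$. Some $a$, and some $\theta$ in the support of its prior, do no better than this average. ∎

We will also use Young's convolution inequality, in the following form. Suppose $\chi_a(y)\le F(y-\tau a)$ for all $a\in I$, where $\tau>0$. Then

$$\|\bar\chi\|_2\le\|F\|_1/\sqrt{\tau|I|}.\tag{19}$$

Let $\varepsilon=1/\log\log d$.

**Proof of Theorem 4(c).** Take $q=\phi$, $\theta_0=1$, and

$$I=[\varepsilon T/2,\ (1-\varepsilon)T/2],\qquad k_a=\big\lceil\varepsilon\sqrt d\,e^{-a^2/2}\big\rceil.$$

Condition (i) is the second-moment calculation used in sparse detection (Ingster, 1997). We have $E_0L_{a,1}^2=E(\cosh a^2)^{O}$, where $O$ is the overlap of two independent random subsets of size $k_a-1$ in a set of size $d-1$. A hypergeometric variable is dominated in convex order by the corresponding binomial (Hoeffding, 1963, Theorem 4). So

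$$E_0L_{a,1}^2\le\exp\Big(\frac{(k_a-1)^2}{d-1}(\cosh a^2-1)\Big)\le e^{2\varepsilon^2}.$$

Since $E_0L_{a,1}=1$, condition (i) follows.

The function $\chi_a$ is the normalized version of $\eta$ from Lemma 3, with $\beta=2a\to\infty$. Hence

$$\chi_a(y)\le(1+o(1))\,(2\pi)^{-1/4}e^{-(y-2a)^2/4}.$$

Take $y_*=(1-\varepsilon/2)T$. Then $y_*-2a\to\infty$, and $\chi_a^2/\phi\le Cd^{(1-\varepsilon/2)^2}=o(d)$ below $y_*$. So condition (ii) holds. By Eq. 19 with $\tau=2$,

$$\|\bar\chi\|_2\le(1+o(1))\frac{(8\pi)^{1/4}}{\sqrt T}=\frac{1+o(1)}{\rho_p}.$$

Finally, $\gamma_a^2=a^2\sinh a^2$, so $s_a\ge c\varepsilon a\ge c\varepsilon^2T$. This gives the stated lower bound on $V$, and shows that $\theta_0=o(s_a/\rho_p)$. Lemma 5 now proves part (c). Parts (a) and (c) together give the minimax value. ∎

**Proof of Theorem 3(b).** Rescaling $X$ and $\theta$ together does not change the regret, so let $q(x)=e^{-|x|}/2$. Take $k_a=1$ and $I=[\varepsilon\log d,\ (1-\varepsilon)\log d]$. Then $L_{a,i}=1$, so condition (i) holds.

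The function $\chi_a$ is proportional to $e^{(y-a)/2-|y-a|}-e^{-y/2-3a/2}$, whose squared norm tends to $4/3$. So $\chi_a(y)\le(1+o(1))F(y-a)$, where

$$F(x)=\tfrac{\sqrt3}2\,e^{x/2-|x|},\qquad\|F\|_1=4/\sqrt3 .$$

Also, $\chi_a^2/q\le Ce^a=o(d)$, so condition (ii) holds with $y_*=\infty$. By Eq. 19 with $\tau=1$, we have $\|\bar\chi\|_2\le(1+o(1))\,4/\sqrt{3\log d}$. Applying Lemma 5 with $\theta_0=d^{-1}\min_{a\in I}s_a$ completes the proof. ∎
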